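# Stop at the Last Large Gradient: A Short Convergence Proof for the Nora Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-normalized optimizers are an inexpensive alternative to Muon for training large language models. One of them, Nora, comes with an explicit non-convex convergence bound that has no initialization term, although its momentum starts at zero. The existing proof passes through a chain of projection, normalization and momentum-tracking lemmas, and its tracking recursion starts from an incorrect value. We prove the same bound, with the same constants and for every step size, momentum coefficient and horizon, without auxiliary lemmas or an error recursion. We apply the smoothness inequality to the step that Nora takes and to one hypothetical longer step, then telescope up to the last large gradient. The Frobenius-smooth bounds follow from the same argument.

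## 1 Introduction

Matrix-based optimizers such as Muon [2] are increasingly used to train large language models. RMNP [3] lowers their cost by normalizing the rows of the momentum instead of orthogonalizing it. Nora, introduced by Yuan, Zou, Wang, Liu and Nie [1], first makes each momentum row perpendicular to the corresponding weight row. The main theorem of [1] bounds Nora's average projected gradient and gives the complexity $\mathcal O(mL\sigma^2\Delta\epsilon^{-4})$.

The usual route to such a result, due to Cutkosky and Mehta [4], derives and unrolls a recursion for the difference between momentum and gradient. The initial value of that recursion leaves an extra term in the bound. No such term appears in [1], because the initial bias is omitted from the proof (Section 4.3).

The theorem is nevertheless true as stated, and the recursion is unnecessary. Nora ignores the scale of its momentum, so its direction is determined by a weighted average of past gradients. Early averages contain few samples and carry extra noise. On the other hand, a smooth function with a large gradient is still well above its lower bound. If we stop telescoping at the last large gradient, this remaining height pays for the early noise.

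This note makes three contributions:

- It proves the main theorem of [1] at full strength, using only the smoothness inequality, Cauchy–Schwarz and the orthogonality of martingale differences.
- It obtains both Frobenius-smooth bounds of [1] from the same argument.
- It closes the gap in the original proof without changing the algorithm, the assumptions or the constants.

## 2 Notations

Matrices lie in $\mathbb R^{m\times n}$, with the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. Write $x_{i:}$ for row $i$ of $x$, and put $\|x\|_{1,2}=\sum_i\|x_{i:}\|_2$ and $\|x\|_{\infty,2}=\max_i\|x_{i:}\|_2$. By Cauchy–Schwarz and the definitions,

$$
|\langle x,z\rangle|\le\|x\|_{1,2}\|z\|_{\infty,2},\qquad
\|x\|_{1,2}\le\sqrt m\,\|x\|_F\le m\|x\|_{\infty,2}. \tag{1}
$$

The map $\mathcal P_w$ projects each row $x_{i:}$ orthogonally onto the complement of $w_{i:}$. The map $\operatorname{RN}$ rescales every nonzero row to unit length and fixes zero rows. We use $0^0=1$.

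## 3 Related Work

### 3.1 Normalized Momentum and Its Initialization

The analysis in [1] adapts that of RMNP [3] and follows the recursive scheme of [4]. Kovalev [5] treats general norms, and Hübler et al. [6] treat tangent updates on a product of spheres. The bounds in [4, 5, 6] contain an additional lower-order noise term. The Muon bound of [7] displays the initial momentum error explicitly.

A complexity without such a term is stated in [8] for normalized SGD whose first momentum coefficient is zero. The Signum analysis of [9] uses a warm-up period. These results concern different iterations, and we know of no proof of Nora's exact bound other than the argument in [1].

### 3.2 Normalization as Linear Optimization

Pethick et al. [10] and Kovalev [5] view a normalized update as the optimizer of a linear function over a norm ball. We borrow this view, with the ball restricted to a tangent space as in [6].

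### 3.3 Averaged Gradients and Trial Steps

Dividing momentum by its total weight is the bias correction of Adam [11]. Working directly with geometrically weighted past gradients is also established practice [9, 12, 13]. Bounding a gradient by a hypothetical descent step is the textbook proof of $\|\nabla f\|^2\le2L(f-f^\star)$; see [14, Lemma B.5] for a matrix version. Our addition is to match the length of that step to the early noise and to stop the telescoping sum at the last large gradient.

## 4 Convergence of Nora

### 4.1 Proof Concept

Let $y_t$ be the amount by which the expected projected gradient at time $t$ exceeds a per-step allowance. We construct a potential $\Phi_t$ and numbers $r_t\ge1$ such that

$$
y_t\le\Phi_t-\Phi_{t+1},\qquad r_ty_t\le\Phi_t .
$$

**The actual step**, of length $\eta$, gives the first inequality. **A hypothetical step**, of length $r_t\eta$, gives the second, because it cannot take $f$ below its lower bound. The second inequality pays for the last positive $y_t$, and the first pays for all earlier terms.

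### 4.2 Theoretical Analysis

Fix $\eta>0$, $\beta\in[0,1)$ and a matrix $w_0$ with nonzero rows. Starting from $v_0=0$, Nora draws a stochastic gradient $g_t$ at $w_t$ and sets

$$
v_{t+1}=\beta v_t+(1-\beta)g_t,\qquad
d_t=\operatorname{RN}(\mathcal P_{w_t}v_{t+1}),\qquad
w_{t+1}=w_t-\eta d_t. \tag{2}
$$

A perpendicular step never shortens a row, so the rows stay nonzero. Let $\mathcal F_t$ be the history before $g_t$ is drawn, and let $\mathcal G_t=\mathcal P_{w_t}\nabla f(w_t)$. The assumptions are those of [1], with $L$ written for $L_{\infty,2}$.

**Assumption 4.1.** There are constants $L,\sigma>0$, a batch size $B\ge1$ and a number $f^\star$ such that:

- (a) $\|\nabla f(w)-\nabla f(w')\|_{1,2}\le L\|w-w'\|_{\infty,2}$ for all $w,w'$.
- (b) $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(w_t)$ and $\mathbb E[\|g_t-\nabla f(w_t)\|_F^2\mid\mathcal F_t]\le\sigma^2/B$ for all $t$.
- (c) $f\ge f^\star$ everywhere. Put $\Delta=f(w_0)-f^\star$.

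The next statement is Theorem 4.4 of [1], numbered 4.7 in its appendix.

**Theorem 4.2 (Matched smoothness).** *Under Assumption 4.1, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal G_t\|_{1,2}
\le\frac{\Delta}{T\eta}
+2\left[\Bigl(1-\frac1T\Bigr)\frac{L\eta\beta}{1-\beta}
+\frac{\sqrt m\,\sigma}{\sqrt B}\sqrt{\frac{1-\beta}{1+\beta}}\right]
+\frac{L\eta}{2}. \tag{3}
$$

*For $\Delta>0$, choose*

$$
\eta=\sqrt{\frac{(1-\beta)\Delta}{LT}},\qquad
1-\beta=\min\left\{\frac{\sqrt{L\Delta}}{2\sqrt m\,\sigma\sqrt T},\,1\right\}. \tag{4}
$$

*Then the left side of (3) is at most $\epsilon$ whenever*

$$
T\ge\max\{1024\,mL\sigma^2\Delta\epsilon^{-4},\ 16L\Delta\epsilon^{-2}\}.
$$

*The first entry is the maximum for $\epsilon\le8\sqrt m\,\sigma$, so the complexity is $\mathcal O(mL\sigma^2\Delta\epsilon^{-4})$.*

**Proposition 4.3 (Frobenius smoothness).** *Replace Assumption 4.1(a) by $\|\nabla f(w)-\nabla f(w')\|_F\le L_F\|w-w'\|_F$, and put $L=mL_F$. Then Theorem 4.2 holds. Moreover, (3) holds with $\|\mathcal G_t\|_F$ on the left and $1+1/\sqrt m$ in place of the factor $2$ before the bracket. The complexity in either norm is $\mathcal O(m^2L_F\sigma^2\Delta\epsilon^{-4})$.*

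These are the two bounds of [1, Proposition 4.5].

**Proof sketch.** Take $r_t=1+\frac{4\beta}{1-\beta}\sqrt{1-\beta^t}$. The value $r_t$ controls the mean age of the gradients in the momentum. The increment $r_{t+1}-r_t$ controls their extra noise. Subtracting a multiple of $r_t$ from the expected function gap therefore gives the potential of Section 4.1. Appendix A contains the complete proofs.

### 4.3 Compared with the Original Proof

The proof in [1] uses five lemmas, two of which draw on the proofs of two more. We keep the smoothness inequality and the orthogonality of the noise terms. The rest changes as follows.

| Task | In [1] | Here |
|---|---|---|
| Projection and normalization | Non-expansiveness, normalization identities, and an inner-product lemma for the projected error | One comparison, (7) |
| Momentum | An error recursion, unrolled and then estimated | One weighted average, (6) |
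| Summation | Telescoping to time $T$ | Telescoping to the last positive term, which (9) bounds |

The last change also repairs the argument. The tracking lemmas of [1] take $v_1-\nabla f(w_0)$ to be $(1-\beta)(g_0-\nabla f(w_0))$. Since $v_0=0$, this omits the term $-\beta\nabla f(w_0)$.

To see that the omission matters, let $m=1$, $n=2$, $f(x_1,x_2)=\sin x_2$ and $w_0=(1,0)$. Let the gradient noise be $(0,\pm2)$ with equal probabilities. Take $L=B=T=\eta=1$, $\sigma=2$ and $\beta=0.99$. Then $\mathbb E\|v_1-\nabla f(w_0)\|_2=0.99$, whereas those lemmas give the upper bound $2/\sqrt{199}<0.15$.

The original argument uses the lower bound on $f$ only at $w_T$, so it would also prove (3) with $f(w_0)-\mathbb Ef(w_T)$ in place of $\Delta$. In this example that difference is zero, and the resulting inequality $1\le4/\sqrt{199}+1/2$ is false. The lower bound must therefore be used in some further way, as it is in our hypothetical step.

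## 5 Conclusion

Nora's convergence bound follows from one estimate for a weighted average and two applications of the smoothness inequality. The projection enters only through the set of allowed directions. Zero initialization adds nothing to the stated bound, because the function gap at the last large gradient absorbs its cost.

## Appendix A Proofs

### A.1 Setup

Write $a_t=\nabla f(w_t)$, $\gamma_t=\mathbb E\|\mathcal G_t\|_{1,2}$ and $F_t=\mathbb E[f(w_t)-f^\star]/\eta$. These expectations are finite because $\|w_t-w_0\|_{\infty,2}\le t\eta$. Put

$$
b=\frac{\beta}{1-\beta},\qquad
\nu=\frac{\sqrt m\,\sigma}{\sqrt B}\sqrt{\frac{1-\beta}{1+\beta}},\qquad
r_t=1+4b\sqrt{1-\beta^t}.
$$

For $\|u\|_{\infty,2}\le1$ and $h\ge0$, Assumption 4.1(a) and (1) give the smoothness inequality

$$
f(w)-f(w-hu)=\int_0^h\langle\nabla f(w-su),u\rangle\,ds
\ge h\langle\nabla f(w),u\rangle-\frac{Lh^2}{2}. \tag{5}
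$$

### A.2 Proof of Theorem 4.2

**Step 1: the average.** Fix $t$. By (2), $v_{t+1}$ is a positive multiple of

$$
\bar g_t=\sum_{k=0}^tp_k\,g_{t-k},\qquad
p_k=\frac{(1-\beta)\beta^k}{1-z},\qquad z=\beta^{t+1}.
$$

The weights sum to one, and $\sum_{k\ge j}p_k\le\beta^j$. Hence

$$
\sum_kkp_k\le\sum_{j=1}^t\beta^j=b(1-\beta^t)\le\frac{r_t-1}{4}.
$$

Also $\sum_kp_k^2=\frac{1-\beta}{1+\beta}\cdot\frac{1+z}{1-z}$. Since $\sqrt{1+z}\le1+z\le\sqrt{1-z}+2z$,

$$
\sqrt{\frac{1+z}{1-z}}
\le1+\frac{2z}{\sqrt{1-z}}
\le1+\frac{4\beta^{t+1}}{\sqrt{1-\beta^{t+1}}+\sqrt{1-\beta^t}}
=1+r_{t+1}-r_t .
$$

Now split $\bar g_t-a_t=\sum_kp_k(a_{t-k}-a_t)+\sum_kp_k(g_{t-k}-a_{t-k})$. In the first sum, $\|a_{t-k}-a_t\|_{1,2}\le L\eta k$. The terms of the second sum are martingale differences, so its mean squared Frobenius norm is at most $(\sigma^2/B)\sum_kp_k^2$. By (1) and Cauchy–Schwarz,

$$
\mathbb E\|\bar g_t-a_t\|_{1,2}\le\frac{L\eta(r_t-1)}4+\nu(1+r_{t+1}-r_t). \tag{6}
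$$

**Step 2: two steps from $w_t$.** Let $K_t$ consist of the matrices whose rows have length at most one and are perpendicular to the corresponding rows of $w_t$. By Cauchy–Schwarz in each row, $\langle x,\cdot\rangle$ attains its maximum over $K_t$ at $\operatorname{RN}(\mathcal P_{w_t}x)$, with value $\|\mathcal P_{w_t}x\|_{1,2}$. In particular, $d_t$ maximizes $\langle\bar g_t,\cdot\rangle$. Comparing it with $u_t=\operatorname{RN}(\mathcal G_t)\in K_t$ gives

$$
\|\mathcal G_t\|_{1,2}-\langle a_t,d_t\rangle
=\langle a_t,u_t-d_t\rangle
\le\langle a_t-\bar g_t,u_t-d_t\rangle
\le2\|a_t-\bar g_t\|_{1,2}. \tag{7}
$$

Apply (5) to the actual step $w_t-\eta d_t$, take expectations, and use (7) and (6):

$$
\gamma_t\le F_t-F_{t+1}+\frac{L\eta r_t}{2}+2\nu(1+r_{t+1}-r_t). \tag{8}
$$

Apply (5) to the hypothetical step $w_t-r_t\eta u_t$, use $f\ge f^\star$, and take expectations:

$$
r_t\gamma_t\le F_t+\frac{L\eta r_t^2}{2}. \tag{9}
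$$

**Step 3: the last large gradient.** Set $y_t=\gamma_t-\frac12L\eta r_t-2\nu$ and $\Phi_t=F_t-2\nu r_t$. These are deterministic numbers, and (8) and (9) say exactly that

$$
y_t\le\Phi_t-\Phi_{t+1},\qquad r_ty_t\le\Phi_t. \tag{10}
$$

Let $\tau$ be the last index below $T$ with $y_\tau>0$. Since $r_\tau\ge1$, we have $y_\tau\le\Phi_\tau$, and so

$$
\sum_{t<T}y_t\le\sum_{t<\tau}(\Phi_t-\Phi_{t+1})+\Phi_\tau=\Phi_0\le\frac\Delta\eta .
$$

If there is no such index, then $\sum_{t<T}y_t\le0\le\Delta/\eta$. Finally, $r_0=1$ and $r_t\le1+4b$, so

$$
\sum_{t<T}\gamma_t\le\frac\Delta\eta+2(T-1)L\eta b+2T\nu+\frac{TL\eta}2 .
$$

Dividing by $T$ proves (3).

**The rate.** Under (4), put $q=1-\beta$ and $A=\sqrt{L\Delta/(qT)}$. Then

$$
\frac{\Delta}{T\eta}=A,\qquad
2L\eta b+\frac{L\eta}2\le\frac{2L\eta}q=2A,\qquad
2\nu\le2\sigma\sqrt{mq}\le A .
$$

The right side of (3) is therefore at most

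$$
4A=4\max\left\{\Bigl(\frac{4mL\sigma^2\Delta}{T}\Bigr)^{1/4},\ \Bigl(\frac{L\Delta}{T}\Bigr)^{1/2}\right\},
$$

which is at most $\epsilon$ for the stated $T$. ∎

### A.3 Proof of Proposition 4.3

By (1), Frobenius smoothness implies Assumption 4.1(a) with $L=mL_F$. Theorem 4.2 thus applies. Since $\|\cdot\|_F\le\|\cdot\|_{1,2}$, it gives the complexity in both norms.

For the sharper factor $\kappa=1+1/\sqrt m$, redefine $\gamma_t=\mathbb E\|\mathcal G_t\|_F$ and $u_t=\mathcal G_t/\|\mathcal G_t\|_F\in K_t$, with $u_t=0$ if $\mathcal G_t=0$. We have $\|a_{t-k}-a_t\|_F\le L\eta k/\sqrt m$, so Step 1 bounds $\mathbb E\|\bar g_t-a_t\|_F$ by the right side of (6) divided by $\sqrt m$. Using $\|u_t-d_t\|_F\le1+\sqrt m$ in (7) turns (8) into

$$
\gamma_t\le F_t-F_{t+1}+c_t+\kappa\nu(1+r_{t+1}-r_t),\qquad
c_t=\frac{L\eta}2+\frac{\kappa L\eta(r_t-1)}4 .
$$

Because $\|u_t\|_F\le1$, inequality (5) holds along $u_t$ with $L_F$ in place of $L$. Since $L\ge L_F$ and $\kappa L\ge2L_F$, it gives

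$$
r_t\gamma_t\le F_t+\frac{L_F\eta r_t^2}2\le F_t+r_tc_t .
$$

Hence (10) holds for $y_t=\gamma_t-c_t-\kappa\nu$ and $\Phi_t=F_t-\kappa\nu r_t$. Step 3 yields

$$
\sum_{t<T}\gamma_t\le\frac\Delta\eta+\kappa\bigl[(T-1)L\eta b+T\nu\bigr]+\frac{TL\eta}2,
$$

which is the claimed bound after division by $T$. ∎
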